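# UNIVERSAL PREDICTION OF RANDOM BINARY SEQUENCES IN GAUSSIAN NOISE OF UNKNOWN SPECTRUM

Claude

*Autonomous unpublished manuscript*

Let $\{X_t\}$ be a stationary ergodic binary source, let $\{V_t\}$ be its image under a known memoryless channel with distinct output laws $f_0,f_1$, and suppose that one observes $Y_t=V_t+N_t$, where $\{N_t\}$ is centered, stationary, ergodic Gaussian noise. For every bounded loss function we construct a predictor that knows neither the law of the source nor the spectrum of the noise, and whose average loss converges almost surely to the Bayes envelope. No mixing rate is assumed, and the spectrum may be singular. The only restriction is a bound on the noise power, which can be any number below a sharp threshold $s^*>0$ determined by the channel. For discrete channels and for additive channels no bound is needed. The case $N_t\equiv0$ gives the universality theorem of Weissman and Merhav without its hypotheses of conditional mixing, exponential regularity and smoothness. We also prove that the Bayes envelope is a lower limit for every predictor, in probability for all such noises and almost surely for the purely nondeterministic ones.

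*AMS subject classifications.* Primary 62M20, 60G25; secondary 60G15, 37A50.

*Key words and phrases.* Prediction with noise, twofold universality, channels with memory, Gaussian processes, Bayes envelope.

**1. Introduction.** Let $\mathbf X=\{X_t\}_{t\in\mathbb Z}$ be a stationary ergodic binary process. It is sent through a memoryless channel whose output $V_t$ has law $f_x$ when $X_t=x$, and an observer receives

$$Y_t=V_t+N_t,\tag{1}$$

where $\mathbf N$ is an independent Gaussian process. The observer predicts $X_t$ from $Y_1,\dots,Y_{t-1}$ and never sees the clean bits or the losses incurred. If the joint law is known, the least achievable long-run expected loss is the Bayes envelope $U$. We ask whether $U$ can be reached when the laws of $\mathbf X$ and $\mathbf N$ are both unknown.

Weissman and Merhav ([15], Theorem 9) treated the case $\mathbf N=0$. Given two distinct densities $f_0,f_1$ and a smooth loss satisfying certain curvature conditions, they constructed a predictor that attains $U$ almost surely, provided that the source is exponentially regular and the joint process is conditionally mixing. They called a predictor *twofold universal* if it also works for a whole family of noise laws, and obtained this property for binary symmetric channels under the absolute loss.

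Our main result, Theorem 2, is a predictor for (1) that is twofold universal for all ergodic Gaussian noises up to a given power. It covers every pair $f_0\ne f_1$, every bounded loss and every stationary ergodic source. For example, if $Y_t=X_t+N_t$, a single predictor attains $U$ for every ergodic source and every centered ergodic Gaussian noise, whatever its power and spectrum. Theorem 3 shows that the admissible range of power bounds is exact and that ergodicity of the noise cannot be dropped.

Most related work concerns memoryless noise. Nobel [9] considered squared loss and additive noise, in a setting that reduces to predicting $\mathbf Y$ itself. Ottucsák and Györfi [10] treated binary observations. Universal filters for a known discrete memoryless channel are given in [16] and, with delay or lookahead, in [17]. In view of these papers, we regard the removal of hypotheses when $\mathbf N=0$ as a by-product. The closest results for noise with memory are those of Moon and Weissman ([8], Section 5), for filtering in finite-state hidden Markov noise, and of Zhang and Weissman [18], for denoising. In both, the noise law is known. Unknown channels are studied in [4], for memoryless channels and a minimax criterion, and in [2], whose consistency results concern i.i.d. sequences. Van Handel [14] replaced conditional mixing by conditional ergodic properties in the converse part of [15], and asked when universal strategies exist under partial information. We know of no earlier result that attains $U$ in noise whose memory is both unknown and unrestricted in length.

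The construction in [15], like the noiseless one in [5], combines finite-order rules according to their past losses. It estimates those losses without bias by inverting the channel. Here the channel is unknown. Moreover, a narrow spectral peak can make the noise imitate a binary signal for an arbitrarily long time, so there is no sample size after which a plug-in estimate can be trusted.

We proceed as follows. With high probability, on all long intervals simultaneously, the noise is the sum of a bounded number of sinusoids and a remainder that is empirically almost Gaussian and almost independent of everything else. The bound does not depend on the spectrum. We estimate the loss of a rule by its worst value over all explanations of the data that have this form, after subtracting a penalty for sinusoids that imitate a signal. The resulting estimates can be too low by at most an error that is common to rules of all orders and tends to zero. This suffices to select among the rules.

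Several ingredients are borrowed. The splitting into structured, small and pseudorandom parts follows the pattern of regularity lemmas [13]. We use the disjointness of weakly mixing systems from systems with discrete spectrum [3]. Identification of a Gaussian factor of unknown variance is familiar in deconvolution [11]. The converse combines a martingale device from [14] with a variant of Stein's identity [12].

Section 2 fixes notation. Section 3 shows that $U$ is the right benchmark for (1). Section 4 constructs the predictor, and the Appendix proves two technical lemmas.

**2. Notation conventions.** We write $Y_m^n=(Y_m,\dots,Y_n)$ and use boldface for two-sided sequences. A predictor $F$ is a sequence of Borel maps $F_t:\mathbb R^{t-1}\to[0,1]$, with cumulative loss

$$L_F(n)=\sum_{t=1}^n l\big(F_t(Y_1^{t-1}),X_t\big).$$

Unless stated otherwise, the following is in force.

ASSUMPTION 1. The loss $l$ is Borel and bounded, and is normalized to take values in $[0,1]$. The processes $\mathbf X,\mathbf W,\mathbf N$ are independent. The source $\mathbf X$ is binary, stationary and ergodic, and $\mathbf W$ is i.i.d. The real variable $V_t$ is a fixed measurable function of $(X_t,W_t)$, with law $f_x$ when $X_t=x$, and $f_0\ne f_1$. The noise $\mathbf N$ is centered, stationary, ergodic and Gaussian, possibly zero.

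Put $f_p=(1-p)f_0+pf_1$, and let $\hat f_p$ be its characteristic function. Let $\gamma_s$ and $\gamma_\Sigma$ be the centered Gaussian laws with variance $s$ and covariance matrix $\Sigma$. Write

$$r_t=EN_0N_t=\int_{[0,\pi]}\cos(t\theta)\,\sigma(d\theta),$$

and call $s=r_0$ the *power*. For a stationary Gaussian process, ergodicity is equivalent to weak mixing, to the absence of atoms in $\sigma$, and to $n^{-1}\sum_{t=1}^n|r_t|\to0$ ([1], Chapter 14). Thus $(\mathbf W,\mathbf N)$ is weakly mixing and $(\mathbf X,\mathbf W,\mathbf N)$ is ergodic. The noise is *purely nondeterministic* if $E(N_0\mid N_{-\infty}^{-m})\to0$ in $L^2$.

The letter $I$ denotes a finite interval of integers, and $\langle\xi\rangle_I=|I|^{-1}\sum_{t\in I}\xi_t$. By $I\to\infty$ we mean that $I\ni0$ and $|I|\to\infty$. We use three standard facts.

First, if $\{\xi_t\}$ is stationary and $\xi^*=\sup_{I\ni0}\langle|\xi|\rangle_I$, the maximal and dominated ergodic theorems ([7], Chapter 1), applied in both time directions, give

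$$\Pr(\xi^*>\lambda)\le 2E|\xi_0|/\lambda,\qquad \|\xi^*\|_2\le4\|\xi_0\|_2.\tag{2}$$

Second, if $\{\xi_t\}$ is uniformly bounded and adapted to a filtration $\{\mathcal F_t\}$, then for each $m\ge1$,

$$\frac1n\sum_{t=1}^n\big[\xi_t-E(\xi_t\mid\mathcal F_{t-m})\big]\to0\quad\text{a.s.}\tag{3}$$

This is the martingale strong law on each residue class modulo $m$.

Third, if $M$ lies in the closed linear span of the $N_t$ and $\varrho_t=EN_tM$, the Cameron–Martin formula ([6], Chapter 14) states that

$$E\big[\Psi(\mathbf N)e^{M-EM^2/2}\big]=E\,\Psi(\mathbf N+\varrho)\tag{4}$$

whenever either integrand is integrable.

**3. Fundamental limitations on prediction performance.** Let $\mathcal Y_t$ be the $\sigma$-field generated by $Y_{-\infty}^t$, and let $p_t=E(X_t\mid\mathcal Y_{t-1})$. As in [15], the Bayes envelope is

$$U=EA_l(p_0),\qquad A_l(p)=\inf_{\alpha\in[0,1]}\{(1-p)l(\alpha,0)+p\,l(\alpha,1)\}.$$

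The function $A_l$ is 1-Lipschitz. For a predictor $F$, put $a_t=l(F_t,1)-l(F_t,0)$. This is a function of $Y_1^{t-1}$ with $|a_t|\le1$, and

$$L_F(n)\ge\sum_{t=1}^nA_l(p_t)+\sum_{t=1}^na_t(X_t-p_t).\tag{5}$$

The first sum is $nU+o(n)$ almost surely.

LEMMA 1. *Every predictor satisfies $\liminf n^{-1}E(L_F(n)\mid\mathbf Y)\ge U$ a.s.*

PROOF. Let $p_t^m=E(X_t\mid\mathcal Y_{t+m})$ and $p_t^\infty=E(X_t\mid\mathbf Y)$. By (3), $n^{-1}\sum a_t(p_t^m-p_t)\to0$ a.s. By the ergodic theorem, $n^{-1}\sum|p_t^\infty-p_t^m|\to E|p_0^\infty-p_0^m|$ a.s., and this limit vanishes as $m\to\infty$. Now condition (5) on $\mathbf Y$. □

For general ergodic pairs the conditioning cannot be removed [14, 15]. In model (1) it can, with no further assumption on the source.

THEOREM 1. *Let $F$ be any predictor.*

(a) *For every $\varepsilon>0$, $\Pr\{L_F(n)/n<U-\varepsilon\}\to0$.*

(b) *If $\mathbf N$ is purely nondeterministic, then $\liminf L_F(n)/n\ge U$ a.s.*

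PROOF. Choose $w$ with $\hat f_0(w)\ne\hat f_1(w)$, and complex $c,c'$ with $c\hat f_x(w)+c'=x$ for $x=0,1$. Put $b_t(\mathbf Y)=ca_te^{iwY_t}$ and

$$\xi_t=a_t(ce^{iwV_t}+c')=b_t(\mathbf Y)e^{-iwN_t}+c'a_t.$$

If $\mathcal G_t$ is generated by $(X_u,V_u,N_u)_{u\le t}$, then

$$E(a_tX_t-\xi_t\mid\mathcal G_{t-1})=0.\tag{6}$$

Recall that the functions $y\mapsto e^{\lambda y-\lambda^2s/2}$, $\lambda\in\mathbb R$, span a dense subspace of $L^2(\gamma_s)$.

(a) By Lemma 1, it suffices to prove that $L_F(n)-E(L_F(n)\mid\mathbf Y)=o(n)$ in $L^2$. By (6) and the density just recalled, it is enough to show, for fixed $\lambda$ and $\eta_t=e^{\lambda N_t-\lambda^2s/2}$, that $\sum_{t\le n} b_t[\eta_t-E(\eta_t\mid\mathbf Y)]=o(n)$ in $L^2$. This follows once $E|\mathrm{Cov}(\eta_0,\eta_t\mid\mathbf Y)|\to0$ in Cesàro mean.

Take a bounded Lipschitz function $\phi(\mathbf Y)$ of some $Y_{-k}^k$ that is within $\varepsilon$ of $E(\eta_0\mid\mathbf Y)$ in $L^2$. Let $b(\mathbf Y)$ be the sign of the conditional covariance, and let $\varrho_u=\lambda r_{u-t}$. By (4),

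$$\begin{aligned}E|\mathrm{Cov}(\eta_0,\eta_t\mid\mathbf Y)|&\le E[b(\mathbf Y)(\eta_0-\phi(\mathbf Y))\eta_t]+\varepsilon\|\eta_0\|_2\\&=E\big[b(\mathbf Y+\varrho)\big(e^{\lambda^2r_t}\eta_0-\phi(\mathbf Y+\varrho)\big)\big]+\varepsilon\|\eta_0\|_2.\end{aligned}$$

The last expectation differs by $O(\sum_{|u|\le k}|r_{u-t}|)$ from $E[b(\mathbf Y+\varrho)(\eta_0-\phi(\mathbf Y))]$, which is at most $\varepsilon$. Average over $t$ and let $\varepsilon\to0$.

(b) Fix $\varepsilon>0$. Let $M_t=N_t-E(N_t\mid N_{-\infty}^{t-m})$, so that $M_0\to N_0$ in $L^2$ as $m\to\infty$. We can choose finitely many $c_j\in\mathbb C$ and $\lambda_j\in\mathbb R$, and then $m\ge1$, so that the stationary sequence

$$e_t=|c|\,\Big|e^{-iwN_t}-\sum_jc_je^{\lambda_jM_t-\lambda_j^2EM_t^2/2}\Big|$$

has mean at most $\varepsilon$. Put $\varrho^t_u=EN_uM_t$ and

$$\psi_t=\sum_jc_j\,b_t(\mathbf Y+\lambda_j\varrho^t)+c'a_t.$$

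The $\psi_t$ are uniformly bounded and $\mathcal Y_t$-measurable. Since $\varrho_u^t=0$ for $u\le t-m$, (4) and (6) give

$$|E(a_tX_t-\psi_t\mid\mathcal G_{t-m})|\le E(e_t\mid\mathcal G_{t-m}).$$

Conditioning again gives $|E(a_tp_t-\psi_t\mid\mathcal Y_{t-m})|\le E(e_t\mid\mathcal Y_{t-m})$. Apply (3) and the ergodic theorem in each of the two filtrations. The result is $\limsup|n^{-1}\sum a_t(X_t-p_t)|\le2\varepsilon$ a.s., and (5) completes the proof. □

In particular, the conditional mixing condition of [15], equation (14), is not necessary for the converse. For the alternating source observed through a binary symmetric channel with crossover probability in $(0,1/2)$, every term of even lag in that series equals $1/2$, yet Theorem 1(b) applies.

DEFINITION 1. Let $s_{\max}\in[0,\infty]$. Given $l,f_0,f_1$, a predictor is *twofold universal up to power $s_{\max}$* if

$$\lim_{n\to\infty}L_F(n)/n=U\quad\text{a.s.}$$

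for every source and noise that satisfy Assumption 1 with $s\le s_{\max}$.

**4. Universal predictors for noise of unknown spectrum.** Define, with $\inf\emptyset=\infty$,

$$s^*=\inf\{s>0:\ f_p*\gamma_s=f_{p'}\text{ for some }p,p'\in[0,1]\}.$$

THEOREM 2. *We have $s^*>0$. If $s_{\max}<s^*$, or if $s_{\max}=s^*=\infty$, there is a deterministic predictor that is twofold universal up to power $s_{\max}$.*

Clearly $s^*=\infty$ if $f_0$ and $f_1$ are discrete or have bounded support. Lemma 2 will show the same when $f_1$ is a translate of $f_0$. The case $\mathbf N=0$ is always covered, so Theorem 2 contains Theorems 6 and 9 of [15].

4.1. *Identification.* Let $\mathcal V$ be the complex linear span of $\hat f_0$ and $\hat f_1$. It has dimension two. Let $\mathcal E$ be the set of complex polynomials $q$ with $q(0)=0$ such that $e^qa\in\mathcal V$ for some $a\in\mathcal V$ with $a(0)\ne0$.

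LEMMA 2. *There is a polynomial $q_0$ such that $\mathcal E\subseteq\{0,q_0,-q_0\}$.*

PROOF. Suppose $\mathcal E$ contains some $q_0\ne0$, with witness $a_0$. Then $a_0$ and $e^{q_0}a_0$ form a basis of $\mathcal V$. For any $q\in\mathcal E$, division by $a_0$ gives

$$\alpha e^q+\beta e^{q+q_0}=\alpha'+\beta'e^{q_0}$$

near the origin, with $(\alpha,\beta)\ne(0,0)$. Exponentials of distinct polynomials without constant term are linearly independent on every interval. Hence $q$ or $q+q_0$ belongs to $\{0,q_0\}$. □

If $f_p*\gamma_s=f_{p'}$, then $-su^2/2\in\mathcal E$. At most one $s>0$ can have this property. Thus $s^*>0$, and the infimum is attained when it is finite. If $f_1$ is the translate of $f_0$ by $d\neq0$, then $idu\in\mathcal E$ and so $s^*=\infty$. Lemma 2 also lets us fix $\omega>0$ such that

$$c,d\in\mathbb R,\quad idu-cu^2\in\mathcal E\quad\Longrightarrow\quad\omega d\in\{0,\pi,-\pi\}.\tag{7}$$

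Until Section 4.3, fix $k\ge1$ and $0<\bar s<s^*$. A *window* is a quadruple $(x,v,d,g)$ of vectors indexed by $-k,\dots,0$, with $x$ binary and the others real. The component $d$ will hold the sinusoids and $g$ the rest of the noise. A *test function* is a real function of the window that is bounded by 1 and 1-Lipschitz for the $\ell^1$ distance. The norm $\|\rho-\rho'\|=\sup_\Phi|\int\Phi\,d(\rho-\rho')|$, with the supremum over test functions, metrizes weak convergence of window laws.

Let $\mathcal C$ be the compact set of $(k+1)\times(k+1)$ covariance matrices with constant diagonal at most $\bar s$. For $\Sigma\in\mathcal C$, let $R_\Sigma$ be the Markov kernel that keeps $(x,d)$ and redraws $v$ and $g$ independently from $f_x=\bigotimes_af_{x_a}$ and $\gamma_\Sigma$. The map $(\rho,\Sigma)\mapsto R_\Sigma\rho$ is weakly continuous. Therefore the following functions of $\rho$ are continuous:

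$$\Delta(\rho)=\min_{\Sigma\in\mathcal C}\|\rho-R_\Sigma\rho\|,\qquad \Pi(\rho)=\Big|\int\cos(2\omega d_0)\,d\rho-\Big(\int\cos(\omega d_0)\,d\rho\Big)_+^4\Big|.$$

The penalty $\Pi$ vanishes when $d_0$ is centered Gaussian. On the other hand, if $\omega d_0\in\{0,\pm\pi\}$ almost surely, then

$$\Pi(\rho)=1-\big(1-2\rho\{d_0\ne0\}\big)_+^4\ge\rho\{d_0\ne0\}.\tag{8}$$

LEMMA 3. *Let $h:\{0,1\}\times\mathbb R^k\to[0,1]$ be continuous and let $\varepsilon>0$. There is $\delta>0$ with the following property. Let $(X,V,D,N)$ and $(\tilde X,\tilde V,D,G)$ be random windows with the same third component and with laws $\rho$ and $\tilde\rho$. Suppose that*

$$V+N=\tilde V+D+G=:Y,\qquad\Delta(\rho)=0,\qquad\Delta(\tilde\rho)\le\delta.$$

*Then*

$$Eh(\tilde X_0,Y_{-k}^{-1})-\Pi(\tilde\rho)\le Eh(X_0,Y_{-k}^{-1})+\varepsilon.\tag{9}$$

PROOF. First suppose that $\Delta(\tilde\rho)=0$. We prove (9) with $\varepsilon=0$. Write $\rho=R_\Sigma\rho$ and $\tilde\rho=R_{\tilde\Sigma}\tilde\rho$, and let $s,\tilde s$ be the diagonal entries. Let $\mu,\tilde\mu$ be the conditional laws of $X,\tilde X$ given $D=d$. Computing the conditional characteristic function of $Y$ in two ways gives, for almost every $d$ and all $u\in\mathbb R^{k+1}$,

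$$e^{iu\cdot d-u^{\mathsf T}(\tilde\Sigma-\Sigma)u/2}\sum_x\tilde\mu(x)\prod_a\hat f_{x_a}(u_a)=\sum_x\mu(x)\prod_a\hat f_{x_a}(u_a).\tag{10}$$

Setting all coordinates but $u_0$ to zero shows that $id_0u-(\tilde s-s)u^2/2\in\mathcal E$. By (7) and (8), $\Pi(\tilde\rho)\ge\Pr(D_0\ne0)$.

Now fix $d$ with $d_0=0$ for which (10) holds. The one-coordinate identity reads $f_{\tilde p}*\gamma_{\tilde s}=f_p*\gamma_s$ for some $p,\tilde p$. Cancel the smaller Gaussian factor. Since $|\tilde s-s|<s^*$, we get $\tilde s=s$.

Next take $a\ne b$, put $u_a=u$ and $u_b=w$, and set the other coordinates to zero. For every small $w$, both sums in (10), as functions of $u$, belong to $\mathcal V$ and are nonzero at $u=0$. Hence

$$\big(id_a-(\tilde\Sigma-\Sigma)_{ab}\,w\big)u\in\mathcal E$$

for all small $w$. Since $\mathcal E$ is finite, $\tilde\Sigma=\Sigma$.

The exponential in (10) now does not involve $u_0$, so we may equate the coefficients of $\hat f_0(u_0)$ and those of $\hat f_1(u_0)$. Multiply the two resulting identities by the characteristic function of $N_{-k}^{-1}$. They then say that $(\tilde X_0,Y_{-k}^{-1})$ and $(X_0,Y_{-k}^{-1})$ have the same law given $D=d$. The event $\{D_0\ne0\}$ contributes at most its probability to the difference of expectations. This proves (9) with $\varepsilon=0$.

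If the lemma were false, there would be a sequence of pairs violating (9) with $\Delta(\tilde\rho)\to0$. The laws of $(V,N)$ lie in a fixed compact set of laws, and those of $(\tilde V,G)$ approach that set. As $D=V+N-\tilde V-G$, the joint laws are tight. A weak limit has $\Delta(\rho)=\Delta(\tilde\rho)=0$, satisfies the same linear identity, and contradicts the case already proved. □

LEMMA 4. *Let $\mathbf D$ be a real process, jointly stationary with $(\mathbf X,\mathbf W,\mathbf N)$, with $ED_0^2<\infty$. Suppose that $\sum_jQ_jD_{t+j}=0$ a.s., where $\sum_jQ_jz^j$ is a nonzero deterministic polynomial. Then $(\mathbf W,\mathbf N)$ is independent of $(\mathbf X,\mathbf D)$.*

PROOF. Let $T$ be the shift on the joint path space. The spectral measure of $D_0$ is carried by the roots of the polynomial on the unit circle. Hence $D_t=\sum_j\xi_j\lambda_j^t$, a finite sum in which the $\xi_j$ are eigenfunctions of $T$. The $|\xi_j|$ are invariant. A monomial in the $\xi_j$ and $\bar\xi_j$, multiplied by $1\{\max_j|\xi_j|\le M\}$, is therefore an eigenfunction or zero. It follows that every bounded function $c(\mathbf D)$ lies in the closed span of the eigenfunctions.

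Let $a(\mathbf X)$ and $b(\mathbf W,\mathbf N)$ be bounded and real, with $Eb=0$. Then

$$E[ab\cdot(ab)\circ T^t]=E[a\cdot a\circ T^t]\;E[b\cdot b\circ T^t].$$

By weak mixing, the absolute value tends to zero in Cesàro mean. So $ab$ has a nonatomic spectral measure and is orthogonal to every eigenfunction. Thus $E[abc]=0$, which is the asserted independence. □

4.2. *Estimating the loss of a rule.* Let $I^+$ be $I$ extended by $k$ points to the left. Given sequences $(x,v,d,g)$ on $I^+$, let $\rho_I$ be the empirical law of their windows ending at the points of $I$. We say that $d$ *has $B$ tones* if

$$d_t=\sum_{j=1}^B(\alpha_j\cos\theta_jt+\beta_j\sin\theta_jt)$$

for some real $\alpha_j,\beta_j,\theta_j$. The next lemma is proved in the Appendix. Its point is that the constants do not depend on the spectrum.

LEMMA 5. *For each $\delta\in(0,1)$ there are integers $B>\bar s$ and $m_0>k$, depending only on $\delta,k,\bar s,f_0,f_1$, such that if $s\le\bar s$, the following holds with probability at least $1-\delta$. For every $I\ni0$ with $|I|\ge m_0$ there are a sequence $d$ with $B$ tones and a matrix $\Sigma\in\mathcal C$ with diagonal at most $s$ such that, with $g=\mathbf N-d$, the sequences $(\mathbf X,\mathbf V,d,g)$ satisfy*

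$$\|\rho_I-R_\Sigma\rho_I\|<\delta,\qquad\langle d^2+g^2\rangle_I<B.$$

Define

$$\kappa_I=4e^{2\omega^2s}\sum_{w\in\{\omega,2\omega\}}\big|\langle\cos(wN)\rangle_I-e^{-w^2s/2}\big|.$$

This quantity is bounded, tends to zero a.s. as $I\to\infty$, and does not depend on $k$ or $\bar s$. It is used only in the analysis.

PROPOSITION 1. *Let $h:\{0,1\}\times\mathbb R^k\to[0,1]$ be continuous, put $h_t=h(X_t,Y_{t-k}^{t-1})$, and let $\varepsilon\in(0,1)$. There are statistics $\hat h_I\in[0,1]$, equal to 1 when $|I|\le k$, with the following properties. Each is a Borel function of $(Y_t)_{t\in I^+}$ determined by $|I|,h,\varepsilon,\bar s,f_0,f_1$. Whenever $s\le\bar s$:*

(a) *Almost surely,*

$$Eh_0\le\liminf_{I\to\infty}\hat h_I\le\limsup_{I\to\infty}\hat h_I\le Eh_0+\varepsilon.$$

(b) *With probability at least $1-\varepsilon$, every $I\ni0$ satisfies*

$$\langle h\rangle_I\le\hat h_I+\varepsilon+\kappa_I.\tag{11}$$

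PROOF. Take $\delta$ from Lemma 3, reduced if necessary so that $5(1+2\omega)e^{2\omega^2\bar s}\delta\le\varepsilon$. Take $B,m_0$ from Lemma 5. An *explanation* of data $y$ on $I$ is a quadruple of sequences $(x,v,d,g)$ on $I^+$ such that $x$ is binary, $d$ has $B$ tones, and

$$v+d+g=y,\qquad\langle d^2+g^2\rangle_I<B,\qquad\Delta(\rho_I)<\delta.$$

Its *value* is

$$\frac1{|I|}\sum_{t\in I}h(x_t,y_{t-k}^{t-1})-\Pi(\rho_I).$$

For $|I|<m_0$ put $\hat h_I=1$. Otherwise let $\hat h_I$ be the supremum of zero and the values of all explanations. For fixed $(x,d,g)$ and $v=y-d-g$, the constraints define an open set of $y$, on which the value is continuous. So $\hat h_I$ is lower semicontinuous, hence Borel.

(a) By the ergodic theorem, $(\mathbf X,\mathbf V,0,\mathbf N)$ is a.s. an explanation on all sufficiently long $I\ni0$. Its value is $\langle h\rangle_I$, which gives the lower bound.

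For the upper bound, fix a realization of $\mathbf Y$ whose empirical laws of all orders converge to the true ones as $I\to\infty$. Almost every realization has this property. Consider explanations on intervals $I_n\to\infty$ whose values converge. Extend each explanation by zeros and shift it by a uniformly chosen point of $I_n$. The resulting process laws are tight, by the bound on $\langle d^2+g^2\rangle_{I_n}$ and the convergence of the empirical laws of $\mathbf Y$.

Along a subsequence they converge to the law of a stationary process $(\tilde{\mathbf X},\tilde{\mathbf V},\mathbf D,\mathbf G)$. The sum $\tilde{\mathbf V}+\mathbf D+\mathbf G$ has the law of $\mathbf Y$, we have $ED_0^2\le B$, and the window law $\tilde\rho$ satisfies $\Delta(\tilde\rho)\le\delta$. A sequence with $B$ tones obeys the linear recurrence with monic polynomial

$$\prod_{j=1}^B(z^2-2z\cos\theta_j+1).$$

Along a further subsequence these polynomials converge, and $\mathbf D$ obeys the limiting recurrence a.s.

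Couple the limit process with a copy of $(\mathbf X,\mathbf W,\mathbf N)$ so that the two have the same output $\mathbf Y$ and are conditionally independent given it. This coupling, the relatively independent joining, is stationary. By Lemma 4, the window law $\rho$ of $(\mathbf X,\mathbf V,\mathbf D,\mathbf N)$ satisfies $\Delta(\rho)=0$. The limit of the values is the left side of (9), so Lemma 3 bounds it by $Eh_0+\varepsilon$.

(b) The case $|I|<m_0$ is trivial. On the event of Lemma 5, every longer $I\ni0$ has an explanation $(\mathbf X,\mathbf V,d,g)$, so $\langle h\rangle_I\le\hat h_I+\Pi(\rho_I)$. Let $s'\le s$ be the diagonal entry of the corresponding $\Sigma$.

For $w\in\{\omega,2\omega\}$, the kernel $R_\Sigma$ maps $\cos(w(d_0+g_0))$ to $e^{-w^2s'/2}\cos(wd_0)$. Since $d+g=\mathbf N$,

$$\big|\langle\cos(wN)\rangle_I-e^{-w^2s'/2}\langle\cos(wd)\rangle_I\big|\le(1+2\omega)\delta.$$

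Consequently

$$\big|\langle\cos(wd)\rangle_I-e^{-w^2(s-s')/2}\big|\le e^{2\omega^2s}\Big[(1+2\omega)\delta+\big|\langle\cos(wN)\rangle_I-e^{-w^2s/2}\big|\Big].$$

The number $e^{-w^2(s-s')/2}$ lies in $(0,1]$, and its value at $w=2\omega$ is the fourth power of its value at $w=\omega$. Since $y\mapsto y_+^4$ is 4-Lipschitz on $[-1,1]$, we obtain $\Pi(\rho_I)\le\varepsilon+\kappa_I$. □

4.3. *The predictor.* We need a countable supply of rules whose losses lie between continuous functions. It is constructed in the Appendix.

LEMMA 6. *There are Borel rules $\phi_j:\mathbb R^{k_j}\to[0,1]$ and continuous functions $h_j^\pm$, $j\ge1$, with*

$$0\le h_j^-(x,y)\le l(\phi_j(y),x)\le h_j^+(x,y)\le1,$$

*such that for every stationary $(\mathbf X,\mathbf Y)$,*

$$\liminf_{j\to\infty}\big[Eh_j^++E(h_j^+-h_j^-)\big]=U.$$

*Here $h_j^\pm$ is evaluated at $(X_0,Y_{-k_j}^{-1})$.*

We may assume $s_{\max}>0$. Apply Proposition 1 with $k=k_j$, $\varepsilon=2^{-j}$ and $\bar s=\min(j,s_{\max})$. Let $L_I^+(j)$ be the statistic for $h_j^+$, and let $L_I^-(j)$ be one minus the statistic for $1-h_j^-$. The *score* of rule $j$ on $I$ is

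$$S_I(j)=L_I^+(j)+\big(L_I^+(j)-L_I^-(j)\big)_+\in[0,2].$$

Divide the positive integers into consecutive blocks of lengths $1,2,3,\dots$, and let $I(t)$ be the block containing $t$. A block longer than $k_j$ starts after time $k_j$. On the other blocks $L_I^+(j)=1$ and $L_I^-(j)=0$. Thus all scores of a block are known when it ends.

ALGORITHM 1.

**Initialization.** Enumerate the pairs consisting of a rule index and a rational number as $(j_i,b_i)$, $i\ge1$. Fix $u_0>0$ with $\mathrm{Re}\,\hat f_x(u_0)>0$ for $x=0,1$.

**Selection.** Suppose $T$ observations have been made and the next block has length $m$. Call $i$ *eligible* if

$$\#\{t\le T:S_{I(t)}(j_i)>b_i\}+m\le2^{-i}T\tag{12}$$

and

$$\langle\cos(u_0Y)\rangle_{[1,T]}\ge2e^{-j_iu_0^2/2}.\tag{13}$$

Only finitely many $i$ are eligible. Select the one that minimizes $b_i+1/j_i$, breaking ties by the least $i$. If none is eligible, select $i=1$.

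**Prediction.** With $j=j_i$, predict $\phi_j(Y_{t-k_j}^{t-1})$ throughout the block. If $m\le k_j$, predict 0 instead.

PROOF OF THEOREM 2. Positivity of $s^*$ was shown after Lemma 2. Fix a source and a noise with $s\le s_{\max}$, and let $F$ be given by Algorithm 1. Proposition 1 applies to every rule $j\ge s$. All assertions below hold almost surely.

We shall use the following consequence of the ergodic theorem. Consider a measurable property of intervals that is covariant under the shift. For each $m$, the upper density of the times $t$ for which $I(t)$ has the property is at most

$$\Pr\{\text{some }I\ni0\text{ with }|I|\ge m\text{ has the property}\}.\tag{14}$$

Indeed, $I(t)$ contains $t$ and eventually has length at least $m$.

*The selected scores are small.* Put $U_j=Eh_j^++E(h_j^+-h_j^-)+3\cdot2^{-j}$, so that $\liminf U_j=U$. Note that $Eh_j^+\ge U$. By Proposition 1(a) and (14), for each $j\ge s$ and $\beta>0$,

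$$U-\beta<S_{I(t)}(j)<U_j+\beta\quad\text{outside a set of times of density zero}.\tag{15}$$

The left side of (13) converges to a number in $(0,e^{-su_0^2/2}]$. Hence (13) eventually excludes all $j<s$, and eventually admits each sufficiently large $j$.

Given $\beta>0$, choose such a large $j$ and a rational $b>U_j$ with $b+1/j<U+\beta$. By (15), and because $m=O(\sqrt T)$, the pair $(j,b)$ is eligible from some time on. Writing $i(t)$ for the index selected at time $t$ and $J_t=j_{i(t)}$, we conclude that

$$\limsup_{t\to\infty}\,(b_{i(t)}+1/J_t)\le U.\tag{16}$$

Fix $j\ge s$. By (15), all pairs $(j,b)$ with $b\le U-1/(2j)$ fail (12) from some common time on. By (16), the other pairs $(j,b)$ are selected only finitely often in total. Thus $J_t\to\infty$, and hence $i(t)\to\infty$.

For each $i$, consider the times $t\le n$ at which $i$ is selected as an eligible index and $S_{I(t)}(j_i)>b_i$. There are at most $2^{-i}n$ of them, by (12) applied to the last block concerned. Since $i(t)\to\infty$ and $\sum2^{-i}<\infty$, the times with $S_{I(t)}(J_t)>b_{i(t)}$ have density zero. Write $L_t^\pm=L_{I(t)}^\pm(J_t)$. Then (16) gives

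$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\big[L_t^++(L_t^+-L_t^-)_+\big]\le U.\tag{17}$$

*The estimates bracket the true loss.* Call $I$ *faulty for $j$* if (11) fails on $I$ for $h_j^+$ or for $1-h_j^-$. For $j_0\ge s$, the probability that some $I\ni0$ is faulty for some $j\ge j_0$ is at most $4\cdot2^{-j_0}$. By (14) and $J_t\to\infty$, the times at which $I(t)$ is faulty for $J_t$ have density zero. Also by (14), $\kappa_{I(t)}\to0$ in Cesàro mean.

Sum (11) over the blocks. On a block of length at most $k_{J_t}$ the bounds 0 and 1 are trivially valid, and the last, incomplete block contributes $O(\sqrt n)$. We obtain

$$\sum_{t=1}^nL_t^--o(n)\le L_F(n)\le\sum_{t=1}^nL_t^++o(n).\tag{18}$$

*The bracket closes.* By (18), the bounded variables $n^{-1}(L_F(n)-\sum_{t\le n}L_t^+)_+$ tend to zero. So do their conditional expectations given $\mathbf Y$. The $L_t^+$ are functions of $\mathbf Y$, and therefore Lemma 1 gives

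$$\liminf_{n\to\infty} \frac1n\sum_{t=1}^nL_t^+\ge U.$$

Comparison with (17) shows that $n^{-1}\sum L_t^+\to U$ and $n^{-1}\sum(L_t^+-L_t^-)_+\to0$. Now (18) yields $L_F(n)/n\to U$. □

4.4. *Remarks.* The hypotheses on the noise cannot be relaxed in general, and no rate of convergence can be added.

THEOREM 3. *Let $l(\alpha,x)=(\alpha-x)^2$.*

(a) *For finite $s_{\max}$, a predictor that is twofold universal up to power $s_{\max}$ exists if and only if $s_{\max}<s^*$.*

*In the next two statements, let $Y_t=X_t+N_t$ and consider the two constant sources, for which $U=0$.*

(b) *For some centered stationary nonergodic Gaussian noise, no predictor attains $U$ for both sources.*

(c) *For every sequence $\varepsilon_n\to0$ there is a purely nondeterministic Gaussian noise of power 1 such that every predictor has $EL_F(n)/n>\varepsilon_n$ for infinitely many $n$, for at least one of the two sources.*

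PROOF. (a) Sufficiency is Theorem 2. If $s^*\le s_{\max}$, take $p,p'$ with $f_p*\gamma_{s^*}=f_{p'}$. Necessarily $p\ne p'$. An i.i.d. Bernoulli$(p)$ source in white noise of power $s^*$ and an i.i.d. Bernoulli$(p')$ source with $\mathbf N=0$ produce the same law of $\mathbf Y$. The two expected excess losses at time $t$ add up to

$$E(F_t-p)^2+E(F_t-p')^2\ge(p-p')^2/2.$$

Their averages cannot both tend to zero, as universality and bounded convergence would require.

(b) Let $P_0,P_1$ be the laws of $Y_1^n$ under the two sources, and call $\int\min(dP_0,dP_1)$ their overlap. For $t\le n$, the two expected losses add up to at least half the overlap. If all $N_t$ equal one standard normal variable, the overlap is a positive constant.

(c) Let $\mathbf N=\sum_{j\ge1}\mathbf N^j$, where the $\mathbf N^j$ are independent stationary Gaussian first-order autoregressions with powers $2^{-j}$ and coefficients $\alpha_j=1-1/n_j$. The sum has a spectral density bounded away from zero, so it is purely nondeterministic. In the noise $\mathbf N^j$ alone, the squared Mahalanobis distance between $P_0$ and $P_1$ at $n=n_j$ is

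$$2^j\Big[1+(n_j-1)\frac{1-\alpha_j}{1+\alpha_j}\Big]\le2^{j+1}.$$

The overlap is therefore at least some $c_j>0$ that does not depend on $n_j$. Adding the other components cannot decrease it. Choose $n_j$ increasing with $\varepsilon_{n_j}<c_j/4$. □

Countably many null sequences are eventually dominated by a single one. Part (c) thus shows that the noise family in Theorem 2 is not, in general, a countable union of families that admit uniform rates, even when only two sources are allowed.

We make no claim of computational efficiency for Algorithm 1. We also leave open whether Theorem 1(b) holds for every ergodic Gaussian noise, and whether a single predictor can serve all powers $s<s^*$ when $s^*$ is finite.

## APPENDIX

PROOF OF LEMMA 5. The *cells of generation $i$* are the $2^i$ intervals of the dyadic partition of $[0,\pi]$.

*Step 1: noise without heavy cells.* We claim that for each $\zeta>0$ there are $\eta>0$ and positive integers $M,i_0$, with $2^{i_0}\ge2k$ and depending only on $\zeta,k,\bar s,f_0,f_1$, such that the following holds. Let $\mathbf D,\mathbf G$ be centered stationary Gaussian processes of power at most $\bar s$, independent of each other and of $(\mathbf X,\mathbf W)$. Suppose that, for some $i\ge i_0$, the spectral measure $\sigma_G$ of $\mathbf G$ gives mass at most $\eta$ to each cell of generation $i$. Then the empirical laws of $(\mathbf X,\mathbf V,\mathbf D,\mathbf G)$ satisfy

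$$E\sup_{I\ni0,\ |I|\ge M2^i}\|\rho_I-R_\Sigma\rho_I\|\le\zeta,\tag{A.1}$$

where $\Sigma$ is the covariance matrix of $G_{-k}^0$.

Let $Z_t$ be the window ending at $t$, and let $\beta=\zeta/36$. Choose a compact set $C$ such that $\Pr(Z_0\notin C)\le\beta^2$ for all processes under consideration. By the Arzelà–Ascoli theorem there are test functions $\Phi_1,\dots,\Phi_J$ such that every test function is within $\beta$ of one of them on $C$. With $\xi_t^j=(\Phi_j-R_\Sigma\Phi_j)(Z_t)$,

$$\|\rho_I-R_\Sigma\rho_I\|\le\max_j|\langle\xi^j\rangle_I|+2\beta+2\big\langle(1_{C^c}+R_\Sigma1_{C^c})(Z)\big\rangle_I.$$

Here $R_\Sigma1_{C^c}(Z_0)=\Pr(Z_0\notin C\mid\mathbf X,\mathbf D)$. By (2), the last two terms contribute at most $18\beta=\zeta/2$ to (A.1).

Fix $j$, put $m=2^i$, and let $\bar\xi_t=\langle\xi^j\rangle_{[t+k+1,\,t+m]}$. If $|I|\ge Mm$, then $|\langle\xi^j\rangle_I-\langle\bar\xi\rangle_I|\le4/M$. Hence (2) gives

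$$E\sup_{I\ni0,\ |I|\ge Mm}|\langle\xi^j\rangle_I|\le4\|\bar\xi_0\|_2+4/M.\tag{A.2}$$

Given $(\mathbf X,\mathbf V,\mathbf D)$, the variable $\bar\xi_0$ is a function of $G_1^m$ that is $2(k+1)/m$-Lipschitz in each coordinate. The Gaussian Poincaré inequality states that $\mathrm{Var}\,\phi(G)\le E[\nabla\phi^{\mathsf T}\,\mathrm{Cov}(G)\nabla\phi]$ for smooth Lipschitz $\phi$. After mollification, it bounds the conditional variance of $\bar\xi_0$ by

$$4(k+1)^2m^{-2}\sum_{t,t'=1}^m|r^G_{t-t'}|,$$

where $r^G$ is the covariance sequence of $\mathbf G$. The conditional mean of $\bar\xi_0$ is an average of $m-k$ terms bounded by 2. Given $(\mathbf X,\mathbf D)$, these terms are centered and $k$-dependent. So this mean has second moment at most $8(2k+1)/m$.

For $\theta,\theta'\in[0,\pi]$ we have $|\sin((\theta\pm\theta')/2)|\ge|\theta-\theta'|/\pi$. Expanding the squared covariances, and then summing over cells, gives

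$$\begin{aligned}\frac1{m^2}\sum_{t,t'=1}^m(r^G_{t-t'})^2&=\frac12\sum_\pm\iint\Big|\frac1m\sum_{t=1}^me^{it(\theta\pm\theta')}\Big|^2\sigma_G(d\theta)\sigma_G(d\theta')\\&\le\iint\min\Big\{1,\frac{\pi^2}{m^2(\theta-\theta')^2}\Big\}\sigma_G(d\theta)\sigma_G(d\theta')\\&\le\bar s\eta\Big(3+2\sum_{n\ge1}n^{-2}\Big)\le7\bar s\eta.\end{aligned}$$

By the Cauchy–Schwarz inequality,

$$\|\bar\xi_0\|_2^2\le4(k+1)^2\sqrt{7\bar s\eta}+8(2k+1)/m.$$

Taking $\eta$ small and $M,i_0$ large makes (A.2) at most $\zeta/(2J)$. This proves (A.1).

*Step 2: boundedly many ranges of scales.* Let $\tau,\zeta>0$ and an integer $M'$ be chosen below, and take $\eta,M,i_0$ from Step 1. Use the spectral representation

$$N_t=\int\cos(t\theta)\,Z^{(1)}(d\theta)+\int\sin(t\theta)\,Z^{(2)}(d\theta),$$

where $Z^{(1)},Z^{(2)}$ are independent Gaussian white noises with intensity $\sigma$. Let $\mathbf N^H$ be obtained by restricting the integrals to $H$. Disjoint sets give independent stationary processes.

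Let $H_i$ be the union of the cells of generation $i$ whose mass exceeds $\eta$. It consists of at most $\bar s/\eta$ cells. The sets $H_i$ decrease, and they are eventually empty because $\sigma$ has no atoms. Group the integers $i\ge i_0$ according to the value of $\lceil\sigma(H_i)/\tau\rceil$. This produces at most $K=\lceil\bar s/\tau\rceil+1$ runs of consecutive integers. Only the last run is infinite, and on it $H_i=\emptyset$.

For a finite run $[i_1,i_2]$, put

$$\mathbf D=\mathbf N^{H_{i_2}},\qquad\mathbf N'=\mathbf N^{H_{i_1}\setminus H_{i_2}},\qquad\mathbf G=\mathbf N-\mathbf D-\mathbf N'.$$

For the last run, put $i_2=\infty$, $\mathbf D=\mathbf N'=0$ and $\mathbf G=\mathbf N$. A run serves the intervals with $M2^{i_1}\le|I|<M2^{i_2+1}$. Every interval of length at least $m_0=M2^{i_0}$ is served by some run.

Step 1 applies to each run with $i=i_1$. The power of each $\mathbf N'$ is at most $\tau$. These powers add up to at most $\bar s$, since the corresponding spectral sets are disjoint.

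*Step 3: replacing $\mathbf D$ by tones.* For a finite run, divide each cell of $H_{i_2}$ into $M'$ equal parts. In the integrands defining $\mathbf D$, replace $\theta$ by the left endpoint of its part. This gives a sequence $d$ with at most $M'\bar s/\eta$ tones, such that $d_0=D_0$ and

$$E(D_t-d_t)^2\le\bar s\,\big(\pi t/(M'2^{i_2})\big)^2.$$

If $I\ni0$ is served by the run, then $|I^+|\le2|I|$, and the averages of $(D-d)^2$ over $I$ and over $I^+$ are both at most

$$\Theta=\sum_{0<|t|<M2^{i_2+2}}\frac{(D_t-d_t)^2}{|t|}.$$

Moreover, $E\Theta\le\bar s(4\pi M/M')^2$. For the last run take $d=0$ and $\Theta=0$.

*Step 4: choice of constants.* Put $\lambda=\delta/(24(k+1))$. Markov's inequality and (2) bound the probability that each of the following events occurs for some run:

1. The supremum in (A.1) is at least $\delta/2$. The bound is $2K\zeta/\delta$.
2. $(N'^2)^*>\lambda^2$. The bound is $48\tau\bar s/\lambda^4$, using $EN_0'^4=3(EN_0'^2)^2$.
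3. $\Theta>\lambda^2$. The bound is $K\bar s(4\pi M/M')^2/\lambda^2$.
4. $(D^2+G^2)^*>B'$. The bound is $2K\bar s/B'$.

Choose $\tau$, then $\zeta$, then $M'$ and $B'$, so that each bound is at most $\delta/4$.

Suppose none of these events occurs. Let $I\ni0$ be served by a run, and put $g=\mathbf N-d=\mathbf G+\mathbf N'+(\mathbf D-d)$. The $\ell^1$ distance between the windows of $(\mathbf X,\mathbf V,d,g)$ and those of $(\mathbf X,\mathbf V,\mathbf D,\mathbf G)$, averaged over $I$, is at most

$$2(k+1)\big\langle|N'|+2|D-d|\big\rangle_{I^+}\le6(k+1)\lambda=\delta/4.$$

The replacement therefore moves $\rho_I$ by at most $\delta/4$. It also moves $R_\Sigma\rho_I$ by at most $\delta/4$, because the binary component is unchanged and $R_\Sigma\Phi$ is 1-Lipschitz in $d$ for every test function $\Phi$. Hence the new empirical law satisfies $\|\rho_I-R_\Sigma\rho_I\|<\delta$. The diagonal entry of $\Sigma$ is the power of $\mathbf G$, which is at most $s$.

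Finally, $\langle d^2+g^2\rangle_I\le3B'+8\lambda^2$. Any integer $B$ larger than $\bar s$, $3B'+1$ and $M'\bar s/\eta$ completes the proof. □

PROOF OF LEMMA 6. For each $k$, consider the pairs $(h^-,h^+)$ of continuous $[0,1]$-valued functions that bracket the loss of some Borel rule of order $k$. This set is separable under locally uniform convergence. Take a countable dense subset for each $k$, attach a bracketed rule to each pair, and list every resulting triple infinitely often. Always $Eh^+\ge U$. By bounded convergence, it remains to find, for a given law and $\varepsilon>0$, one bracketing pair with $Eh^+\le U+2\varepsilon$ and $E(h^+-h^-)\le\varepsilon$.

By martingale convergence, $EA_l(E(X_0\mid Y_{-k}^{-1}))\to U$. Quantizing this conditional probability for a large $k$ gives a Borel rule with finitely many values $\alpha_i$ and expected loss at most $U+\varepsilon$. Choose compact subsets $C_i$ of its level sets with total probability at least $1-\varepsilon$. Choose disjoint open sets $O_i\supseteq C_i$ and continuous $\chi_i$ with $1_{C_i}\le\chi_i\le1_{O_i}$. Put

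$$h^-(x,y)=\sum_i\chi_i(y)\,l(\alpha_i,x),\qquad h^+=h^-+1-\sum_i\chi_i.$$

These functions bracket the loss of the rule that equals $\alpha_i$ on $O_i$ and 0 elsewhere. On $\bigcup_iC_i$ both equal the loss of the original rule, which gives the two required inequalities. □
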